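# A SHORT PROOF OF THE INVERSE FUNCTION THEOREM FOR NONSMOOTH GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Izmailov's theorem: if a finite-dimensional generalized equation has a locally Lipschitzian single-valued part, and all its linearizations by Clarke generalized Jacobians are strongly regular at a solution, then this solution is locally unique and Lipschitz-stable under perturbations of the right-hand side. Apart from the basic properties of the generalized Jacobian, the proof uses only the contraction mapping principle.

**Key words:** generalized equation, strong regularity, CD-regularity, generalized Jacobian, method of continuity, contraction mapping principle.

**AMS subject classifications.** 47J07, 49J52, 49J53, 90C31.

## 1 Introduction and the main result

This note is concerned with the generalized equation (GE)

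$$\Phi(x)+N(x)\ni 0, \tag{1.1}$$

in which $\Phi:\mathbb{R}^n\to\mathbb{R}^n$ is single-valued and $N$ assigns a subset of $\mathbb{R}^n$ to each $x\in\mathbb{R}^n$. The stability property of interest is the following.

**Definition 1.1** A multifunction $F$ with $F(\bar x)\ni 0$ is *strongly metrically regular* at $\bar x$ for $0$ if, for some neighborhoods $U$ of $\bar x$ and $V$ of $0$, the inclusion $F(x)\ni y$ has exactly one solution in $U$ for each $y\in V$, and this solution is a Lipschitz-continuous function of $y\in V$.

Two classical theorems deduce this property from linearizations. Robinson's theorem treats smooth $\Phi$. Its hypothesis is known as *strong regularity* of the solution.

**Theorem 1.1 ([12])** *Suppose that $\bar x$ solves* (1.1)*, that $\Phi$ is differentiable near $\bar x$, and that $\Phi'$ is continuous at $\bar x$. If $\Phi(\bar x)+\Phi'(\bar x)(\cdot-\bar x)+N(\cdot)$ is strongly metrically regular at $\bar x$ for $0$, then so is $\Phi+N$.*

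Clarke's theorem treats $N(\cdot)\equiv\{0\}$ and Lipschitzian $\Phi$. It involves the *generalized Jacobian* $\partial\Phi(\bar x)$, the convex hull of all limits of sequences $\{\Phi'(x^k)\}$, where $x^k\to\bar x$ through points of differentiability of $\Phi$.

**Theorem 1.2 ([3])** *Suppose that $\Phi$ is Lipschitz-continuous near $\bar x$ and $\Phi(\bar x)=0$. If $\partial\Phi(\bar x)$ contains no singular matrix, then $\Phi$ is strongly metrically regular at $\bar x$ for $0$.*

Izmailov [10] found a common extension of these results, and our purpose is to give a simpler proof of it.

**Definition 1.2 ([10])** We call a solution $\bar x$ of (1.1) *CD-regular* when the multifunction $\Phi(\bar x)+J(\cdot-\bar x)+N(\cdot)$ is strongly metrically regular at $\bar x$ for $0$ for every $J\in\partial\Phi(\bar x)$.

**Theorem 1.3 (main result; [10, Theorem 1.3])** *Suppose that $\Phi:\mathbb{R}^n\to\mathbb{R}^n$ is Lipschitz-continuous near $\bar x$, that $N$ is an arbitrary multifunction from $\mathbb{R}^n$ to the subsets of $\mathbb{R}^n$, and that $\bar x$ is a CD-regular solution of* (1.1)*.*

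*Then, for some neighborhoods $U$ of $\bar x$ and $V$ of $0$, the GE*

$$\Phi(x)+N(x)\ni y \tag{1.2}$$

*has exactly one solution $x(y)\in U$ for each $y\in V$, and $x(\cdot)$ is Lipschitz-continuous on $V$.*

The difficult part is the existence of solutions. The proof in [10] first shows that the linearized GEs are solvable uniformly in $J$, with solutions depending continuously on $J$. It then constructs a continuous selection $x\to J_x\in\partial\Phi(\bar x)$ from a regularized optimization problem, and applies Brouwer's fixed-point theorem. Cibulka and Dontchev [1] extended the theorem to Banach spaces, covering also a result of Páles [11]; their argument likewise passes through continuity in $J$. Related openness theorems were obtained by Cibulka and Fabian [2]. One can also approach the theorem through point-based criteria such as [8, Theorem 2.7 (iii)], which delegates existence to the Mordukhovich criterion and coderivative calculus.

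The proof below needs none of these constructions or criteria, and no topological fixed-point theorem. We join $\Phi$ to one of its linearizations by a line segment. Since $\partial\Phi(\bar x)$ is convex, a single Lipschitz estimate for solutions holds along the whole segment. The contraction mapping principle then carries solvability from one end to the other in finitely many equal steps.

The ingredients have well-known sources. The estimate is proved by the contradiction argument used for uniqueness and Lipschitz continuity in [10], with one more parameter. Each contraction step is the perturbation argument of Robinson [12]; see also [5]. The overall scheme is the classical method of continuity [9, Theorem 5.2]. Our contribution is the observation that this scheme settles existence in Theorem 1.3; we know of no earlier proof along these lines.

Section 2 contains the proof of Theorem 1.3. Section 3 adapts it to parametric GEs, including GEs in Banach spaces whose single-valued part is approximated by a convex compact set of linear operators.

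## 2 Proof of the main result

We write $B_r$ for the closed ball of radius $r$ centered at the origin, and begin by recording what is needed about generalized Jacobians.

**Remark 2.1** Let $\Phi$ be a mapping between Euclidean spaces, Lipschitz-continuous near $\bar x$. By [4, Propositions 2.6.2 and 2.6.5]:

- the set $\partial\Phi(\bar x)$ is nonempty, convex and compact;
- for each $\varepsilon>0$, one has $\partial\Phi(z)\subset\partial\Phi(\bar x)+B_\varepsilon$ for all $z$ close enough to $\bar x$;
- for $x,\tilde x$ close to $\bar x$, one has $\Phi(x)-\Phi(\tilde x)=M(x-\tilde x)$ for some $M\in\operatorname{conv}\bigcup_{z\in[x,\tilde x]}\partial\Phi(z)$.

Since $\partial\Phi(\bar x)+B_\varepsilon$ is convex, it contains this $M$ once $x$ and $\tilde x$ are close enough to $\bar x$ (cf. [6]). Hence, by compactness, if $x^k\to\bar x$ and $\tilde x^k\to\bar x$, then there is $M\in\partial\Phi(\bar x)$ such that, along a subsequence,

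$$\Phi(x^k)-\Phi(\tilde x^k)=M(x^k-\tilde x^k)+o(\|x^k-\tilde x^k\|). \tag{2.1}$$

We now prove Theorem 1.3. Replacing $\Phi$ by $\Phi(\bar x+\cdot)-\Phi(\bar x)$ and $N$ by $\Phi(\bar x)+N(\bar x+\cdot)$, we may assume that $\bar x=0$, $\Phi(0)=0$ and $N(0)\ni0$. Fix $A\in\partial\Phi(0)$, put $g(x)=\Phi(x)-Ax$, and consider the GEs

$$Ax+t\,g(x)+N(x)\ni y,\qquad t\in[0,1]. \tag{2.2}$$

For $t=0$ this is a linearized GE, and for $t=1$ it is (1.2).

**Step 1: an estimate uniform in $t$.** *There exist $r,\ell>0$ such that, for every $t\in[0,1]$,*

$$\|x-\tilde x\|\le\ell\,\|y-\tilde y\| \tag{2.3}$$

*whenever $(x,y)$ and $(\tilde x,\tilde y)$ belong to $B_r\times B_r$ and satisfy* (2.2) *with this $t$.*

Otherwise, there are $t_k\in[0,1]$ and pairs $(x^k,y^k)\to(0,0)$, $(\tilde x^k,\tilde y^k)\to(0,0)$ satisfying (2.2) with $t=t_k$, such that

$$d_k:=\|x^k-\tilde x^k\|>k\,\|y^k-\tilde y^k\|.$$

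Pass to a subsequence along which $t_k\to t$ and (2.1) holds. By convexity, $J=A+t(M-A)$ belongs to $\partial\Phi(0)$. We can rewrite (2.2) as

$$Jx^k+N(x^k)\ni\eta^k:=y^k-t_k\,g(x^k)+t(M-A)x^k,$$

and likewise for $\tilde x^k$, with the corresponding $\tilde\eta^k$. Both $\eta^k$ and $\tilde\eta^k$ tend to $0$, and (2.1) gives

$$\eta^k-\tilde\eta^k=y^k-\tilde y^k+(t-t_k)(M-A)(x^k-\tilde x^k)+o(d_k)=o(d_k).$$

Strong metric regularity of $J+N$ now yields $d_k=O(\|\eta^k-\tilde\eta^k\|)=o(d_k)$, which is impossible because $d_k>0$.

**Step 2: continuation from $t=0$ to $t=1$.** Decrease $r$ so that $g$ is Lipschitz-continuous on $B_r$, with a constant $L>0$. Call $t\in[0,1]$ *good* if there is $\rho\in(0,r]$ such that (2.2) has a solution $s(y)\in B_r$ for every $y\in B_\rho$. In that case, by (2.3), this solution is unique in $B_r$, the mapping $s$ is Lipschitz-continuous on $B_\rho$ with the constant $\ell$, and $s(0)=0$. It therefore suffices to show that $1$ is good, and to take $U=B_r$, $V=B_\rho$.

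The value $0$ is good because $A+N$ is strongly metrically regular at $0$ for $0$. Fix an integer $m\ge2\ell L$, and suppose that $t\le1-1/m$ is good, with $\rho$ and $s$ as above. For $y\in B_{\rho/2}$, the mapping

$$\eta\to y-\tfrac1m\,g(s(\eta))$$

is Lipschitz-continuous on $B_\rho$ with the constant $\ell L/m\le1/2$, and sends $0$ to $y$. Hence it is a contraction of $B_\rho$ into itself, and has a fixed point $\eta$. The point $x=s(\eta)\in B_r$ satisfies

$$Ax+t\,g(x)+N(x)\ni\eta=y-\tfrac1m\,g(x).$$

Thus $t+1/m$ is good, with the radius $\rho/2$. After $m$ steps we find that $1$ is good, and Theorem 1.3 is proved. ∎

**Remark 2.2** It is suggested in [10] that neither the contraction mapping principle nor invariance of domain is applicable to Theorem 1.3. The former was used above. The latter applies as well and can replace the induction, at the price of being a much deeper tool.

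Indeed, take $\rho$ and $s$ corresponding to $t=0$, and put $h(\eta)=\eta+g(s(\eta))$. Then $h$ is continuous, $h(0)=0$, and $s(\eta)$ solves (1.2) with $y=h(\eta)$. Decrease $\rho$ so that $h(B_\rho)\subset B_r$. If $h(\eta)=h(\tilde\eta)$, then $s(\eta)=s(\tilde\eta)$ by (2.3) with $t=1$, and so $\eta=\tilde\eta$. A continuous injection of an open subset of $\mathbb{R}^n$ into $\mathbb{R}^n$ has an open image [7, Theorem 2.1.11]. Therefore $h(B_\rho)$ is a neighborhood of $0$, and $1$ is good.

## 3 The implicit function theorem

After Remark 2.1, the proof of Theorem 1.3 made no use of finite dimension, and it accommodates a parameter with little change. Let $\Sigma$, $X$ and $Y$ be Banach spaces, let $\Phi:\Sigma\times X\to Y$, let $N$ be a multifunction from $X$ to the subsets of $Y$, and consider the GE

$$\Phi(\sigma,x)+N(x)\ni0. \tag{3.1}$$

The generalized Jacobian is replaced by a partial version of Ioffe's strict prederivative, the notion employed in [1, 11]. We do not aim at the most general Banach space statement; for such results see [1].

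**Definition 3.1** A nonempty, convex, norm-compact set $\mathcal J$ of bounded linear operators from $X$ to $Y$ is a *compact partial prederivative* of $\Phi$ at $(\bar\sigma,\bar x)$ if, for each $\varepsilon>0$,

$$\min_{J\in\mathcal J}\|\Phi(\sigma,x)-\Phi(\sigma,\tilde x)-J(x-\tilde x)\|\le\varepsilon\|x-\tilde x\| \tag{3.2}$$

for all $\sigma$ close enough to $\bar\sigma$ and all $x,\tilde x$ close enough to $\bar x$.

If $\Sigma$, $X$ and $Y$ are Euclidean spaces and $\Phi$ is Lipschitz-continuous near $(\bar\sigma,\bar x)$, then the set of $x$-blocks of the matrices in $\partial\Phi(\bar\sigma,\bar x)$ has this property. To see this, apply Remark 2.1 to the points $(\sigma,x)$ and $(\sigma,\tilde x)$. The next statement thus includes [10, Theorem 3.1].

**Theorem 3.1** *Suppose that $\Phi$ is Lipschitz-continuous near $(\bar\sigma,\bar x)$ and has a compact partial prederivative $\mathcal J$ at this point. Suppose also that $\bar x$ solves* (3.1) *for $\sigma=\bar\sigma$, and that $\Phi(\bar\sigma,\bar x)+J(\cdot-\bar x)+N(\cdot)$ is strongly metrically regular at $\bar x$ for $0$ for every $J\in\mathcal J$.*

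*Then, for some neighborhoods $\mathcal U$ of $\bar\sigma$ and $U$ of $\bar x$, GE* (3.1) *has exactly one solution $x(\sigma)\in U$ for each $\sigma\in\mathcal U$, and $x(\cdot)$ is Lipschitz-continuous on $\mathcal U$.*

For the proof, assume as before that $\bar\sigma=0$, $\bar x=0$ and $\Phi(0,0)=0$. Let $K>0$ be a local Lipschitz constant of $\Phi$ in each variable. Fix $A\in\mathcal J$, and replace $g$ in (2.2) by

$$g_\sigma(x)=\Phi(\sigma,x)-\Phi(\sigma,0)-Ax.$$

These mappings vanish at $0$, and for small $\sigma$ they share the Lipschitz constant $L=K+\|A\|$ on a fixed ball around $0$.

Step 1 holds with the same $r$ and $\ell$ for all $\sigma\in B_r$. Indeed, the contradiction argument now involves an additional sequence $\sigma^k\to0$. By (3.2) and compactness of $\mathcal J$, there is $M\in\mathcal J$ such that, along a subsequence,

$$g_{\sigma^k}(x^k)-g_{\sigma^k}(\tilde x^k)=(M-A)(x^k-\tilde x^k)+o(d_k).$$

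The rest of that argument is unchanged. Decrease $r$ so that the constants $K$ and $L$ are valid for $(\sigma,x)\in B_r\times B_r$.

In Step 2, neither $m$ nor the radius for $t=0$ depends on $\sigma$. Hence there is $\rho\in(0,r]$ such that, for all $\sigma\in B_r$ and $y\in B_\rho$, the GE

$$\Phi(\sigma,x)-\Phi(\sigma,0)+N(x)\ni y$$

has a unique solution $s_\sigma(y)$ in $B_r$, and $s_\sigma$ is Lipschitz-continuous on $B_\rho$ with the constant $\ell$.

Put $U=B_r$ and $\mathcal U=B_\delta$, where $\delta=\min\{r,\rho/(3K)\}$. For $\sigma\in\mathcal U$ we have $\|\Phi(\sigma,0)\|\le\rho/3$, so $x(\sigma)=s_\sigma(-\Phi(\sigma,0))$ is the unique solution of (3.1) in $U$. Given another $\tilde\sigma\in\mathcal U$, set

$$e=\Phi(\sigma,x(\tilde\sigma))-\Phi(\tilde\sigma,x(\tilde\sigma)).$$

Then $\|e\|\le K\|\sigma-\tilde\sigma\|\le2\rho/3$ and $x(\tilde\sigma)=s_\sigma(e-\Phi(\sigma,0))$. Consequently,

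$$\|x(\sigma)-x(\tilde\sigma)\|\le\ell\|e\|\le\ell K\|\sigma-\tilde\sigma\|,$$

which proves Theorem 3.1. ∎

## References

[1] R. Cibulka and A.L. Dontchev. A nonsmooth Robinson's inverse function theorem in Banach spaces. Math. Program. 156 (2016), 257–270.

[2] R. Cibulka and M. Fabian. On primal regularity estimates for set-valued mappings. Preprint 85-2015, Institute of Mathematics, Czech Academy of Sciences, Prague, 2015.

[3] F.H. Clarke. On the inverse function theorem. Pacific J. Math. 64 (1976), 97–102.

[4] F.H. Clarke. Optimization and Nonsmooth Analysis. John Wiley & Sons, New York, 1983.

[5] A.L. Dontchev and R.T. Rockafellar. Implicit Functions and Solution Mappings. 2nd ed. Springer, New York, 2014.

[6] M. Fabian and D. Preiss. A generalization of the interior mapping theorem of Clarke and Pourciau. Comment. Math. Univ. Carolin. 28 (1987), 311–324.

[7] F. Facchinei and J.-S. Pang. Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer-Verlag, New York, 2003.

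[8] H. Gfrerer and J.V. Outrata. On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. arXiv:2106.00519, 2021.

[9] D. Gilbarg and N.S. Trudinger. Elliptic Partial Differential Equations of Second Order. 2nd ed. Springer-Verlag, Berlin, 1983.

[10] A.F. Izmailov. Strongly regular nonsmooth generalized equations. Math. Program. 147 (2014), 581–590. Revised version of February 18, 2015, available at Optimization Online.

[11] Z. Páles. Inverse and implicit function theorems for nonsmooth maps in Banach spaces. J. Math. Anal. Appl. 209 (1997), 202–220.

[12] S.M. Robinson. Strongly regular generalized equations. Math. Oper. Res. 5 (1980), 43–62.
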